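# Minimax Enrollment in Cluster Randomized Experiments When Non-ignorable Cluster Sizes Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cluster randomized experiments in which units arrive one at a time and must be enrolled or passed over before the size of their cluster is known. Following Bugni, Canay, Shaikh and Tabord-Meehan, we allow non-ignorable sizes and arbitrary dependence within clusters, and we bound conditional second moments. Sizes have a known distribution with finite support and are observed when recruitment ends. For every budget on expected enrollment, we find the exact minimax risk for the equally-weighted average treatment effect as the number of clusters grows. The minimum is over all estimators, all treatment assignments based on baseline covariates, and all enrollment rules that do not use outcomes. An estimator that uses only the last unit enrolled in each cluster attains it.

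When sizes are known in advance, one unit per cluster gives the same minimax risk as a census. When they are not, suppose sizes are at most $K$ and the budget is $\beta\log K$ units per cluster. As $K\to\infty$, the largest ratio to the census risk converges to an explicit function of $\beta$, which exceeds one exactly when $\beta<1$. With one unit per cluster the largest ratio is asymptotic to $\frac14\log K$, even if enrollment may use outcomes. The corresponding ratio is at most $4$ for ignorable sizes and at most $5/4$ for the size-weighted effect.

## 1 Introduction

Cluster randomized experiments often measure outcomes on only some of the units in each cluster. Bugni, Canay, Shaikh and Tabord-Meehan (2022), henceforth BCST, develop inference for such experiments when cluster sizes are non-ignorable, meaning that treatment effects may vary with size. Their analysis requires the sampled units to represent the cluster (their Assumption 2.2(d)). Simple random sampling ensures this, but it presupposes a list of the cluster's members. In this paper, we ask how far their results extend when there is no such list.

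To see the difficulty, consider clinics whose patients are the women who begin prenatal care during a trial. The application in BCST has records on all such patients. Suppose instead that the outcome requires a costly test at the first visit. The experimenter must then decide whether to test the tenth patient without knowing whether the clinic will see ten patients or a thousand. Her weight in the clinic's average differs a hundredfold between the two cases. Moreover, early and late patients may respond differently, and a clinic's tenth patient may be unlike the tenth patient of a larger clinic.

Our main result solves the resulting design problem for the equally-weighted effect. We take the distribution of arrival records, which may include dates and covariates, to be known and finitely supported. Dependence within clusters is unrestricted, and enrollment does not use outcomes. For every budget $b$ on the expected number of units enrolled per cluster, Theorem 3.2 gives the asymptotic minimax risk and a procedure that attains it. The optimal estimator discards every enrolled unit but the last.

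We then find the worst size distributions. If sizes are at most $K$ and $b=\beta\log K$, the largest ratio of the minimax risk to that of a census converges, as $K\to\infty$, to

$$
\Lambda(\beta):=\begin{cases}\dfrac1{4\beta}+\dfrac{9\beta}{8}-\dfrac{2+\beta}{8}\,e^{2-2/\beta},&0<\beta<1,\\[2mm] 1,&\beta\ge1.\end{cases}\tag{1}
$$

For a fixed budget the largest ratio is asymptotic to $(\log K)/(4b)$. This penalty needs three things at once: sizes unknown in advance, non-ignorable sizes, and equal weighting of clusters. If any one is removed, the ratio at $b=1$ is bounded by an absolute constant.

The estimator in BCST, applied to all enrolled units, pays much more. Let $\underline n$ be the smallest possible value of the size $N$, and suppose arrivals carry no side information. Consistency for all outcome distributions then requires $b\ge E[N/\underline n]$. The optimal procedure matches a census with at most $1+E[\log(N/\underline n)]$ units.

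Our paper is related to work on efficiency in experiments. Bai et al. (2024, 2026) study finer stratification, and Wang et al. (2024) study efficient covariate adjustment in cluster randomized trials. These papers take the within-cluster sample as given. Armstrong (2022) and Li and Simchi-Levi (2026) derive efficiency bounds for sequential experiments, and Chiba and Morikawa (2026) do so for complex surveys. Hooper and Copas (2021) choose baseline periods in cluster trials with continuous recruitment. We are not aware of earlier minimax results for enrollment before a non-ignorable size is realized.

The closest ideas come from sampling data streams. Reservoir sampling maintains a uniform draw from a stream of length $n$ while selecting about $\log n$ items (Vitter, 1985). That this many units *suffice* to match a census is therefore essentially classical. Our rule uses the same kind of update as unequal-probability reservoirs (Chao, 1982; Cohen et al., 2009), where the constraint is memory rather than the number of items ever selected. Logarithmic costs of irrevocable selection are known for matrix approximation (Cohen, Musco and Pachocki, 2016). Liu et al. (2024) spread a sampling budget over an unknown horizon, with uniformity rather than estimation error as the objective. Our contribution is the exact risk over all estimators at every budget, the curve (1), and the role of non-ignorability.

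Section 2 sets out the model, Section 3 states the results, and Section 4 evaluates them for three size distributions. The proofs are in the Appendix.

## 2 Setup and Notation

### 2.1 Notation and Sampling Framework

There are $G$ clusters. Cluster $g$ has baseline covariates $Z_g$, treatment $A_g\in\{0,1\}$, and $N_g\ge1$ units, numbered in order of arrival. Unit $i$ has potential outcomes $Y_{i,g}(1)$ and $Y_{i,g}(0)$. Its outcome $Y_{i,g}=Y_{i,g}(A_g)$ is observed only if $i$ belongs to the enrolled set $\mathcal M_g$.

When unit $i$ arrives, the experimenter sees some information $D_{i,g}$, such as the date. The *history* at that moment is $H_{i,g}:=(Z_g,D_{1,g},\dots,D_{i,g})$. The complete record $X_g:=H_{N_g,g}$ determines $N_g$ and is observed after recruitment. Like $N_g$ in BCST, it is unaffected by treatment. We drop the subscript $g$ for a generic cluster.

**Assumption 2.1.** The vectors $(X_g,(Y_{i,g}(1),Y_{i,g}(0))_{i\le N_g})$ are i.i.d. with distribution $Q$, and

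(a) $X$ has a known distribution $F$ with finite support;

(b) $E[Y_i(a)^2\mid X]\le1$ for all $i\le N$ and $a\in\{0,1\}$.

Part (b) is the counterpart of Assumption 2.2(f) in BCST, with the constant scaled to one. Let $\mathbf Q(F)$ be the set of all such $Q$.

Let $\underline n$ and $\bar n$ be the smallest and largest sizes under $F$, and let $\mathcal H$ be the finite set of possible histories. Write $h\preceq X$ if $h=H_i$ for some $i\le N$, and let $p(h):=P\{h\preceq X\}$. We say there is *no side information* if $Z$ and the $D_i$ are constant. A history is then just an index $i$, and $p_i=P\{N\ge i\}$.

**Assumption 2.2.** Let $U$ be a randomization device independent of the data. The design satisfies the following.

(a) The treatments are a function of $U$ and $Z_1,\dots,Z_G$.

(b) The pairs $(h,g)\in\mathcal H\times\{1,\dots,G\}$ are visited in a fixed order, such as calendar order, in which each history of a cluster precedes its extensions. At $(h,g)$ the experimenter learns whether $h\preceq X_g$. If so, she decides irrevocably whether to enroll that unit, using $U$, the baseline covariates, and all arrivals so far.

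(c) $G^{-1}\sum_gE|\mathcal M_g|\le b$, where $b>0$ is the budget.

As in Assumption 2.2(c) of BCST, enrollment does not use outcomes. A design *with feedback* may also use, in (b), the outcomes of all units enrolled earlier. Its budget must hold for every $Q$ in the class under consideration.

### 2.2 Parameters of Interest

The equally-weighted and size-weighted effects are

$$
\theta_1:=E\Big[\frac1N\sum_{i\le N}(Y_i(1)-Y_i(0))\Big],\qquad
\theta_2:=E\Big[\frac1{E[N]}\sum_{i\le N}(Y_i(1)-Y_i(0))\Big].
$$

An estimator is any function of $U$, $X_1,\dots,X_G$ and the enrolled outcomes. Our object of study is

$$
\mathcal R_G(F,b):=\frac G4\ \inf_{\text{design},\,\hat\theta}\ \sup_{Q\in\mathbf Q(F)}E_Q[(\hat\theta-\theta_1)^2].\tag{2}
$$

We call $G/4$ times a mean squared error a *risk*. With this scaling, a census will have asymptotic minimax risk one.

## 3 Main Results

### 3.1 The Cost of Averaging All Enrolled Units

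BCST estimate $\theta_1$ by $\hat\theta_{1,G}$, the difference between the treated and control means of $|\mathcal M_g|^{-1}\sum_{i\in\mathcal M_g}Y_{i,g}$. We first determine what its consistency costs.

**Theorem 3.1.** *Suppose there is no side information and treatments are independent fair coin flips. Suppose all clusters independently apply one enrollment rule, which does not depend on outcomes, treatments or $G$ and has $|\mathcal M|\ge1$. If $\hat\theta_{1,G}$ is consistent for $\theta_1$ under every $Q\in\mathbf Q(F)$, then*

$$
E|\mathcal M|\ge\frac{E[N]}{\underline n}\qquad\text{and}\qquad E|\mathcal M|\;E\Big[\frac1{|\mathcal M|}\Big]\ge E[N]\,E\Big[\frac1N\Big].\tag{3}
$$

*Both bounds are attained when every possible size is a multiple of $\underline n$.*

In particular, if a cluster of size one is possible, only a census is consistent.

**Remark 3.1.** The bias under a small budget can be nearly as large as the outcomes permit. For integers $k,L\ge2$, let $N$ be uniform on $\{L,L^2,\dots,L^k\}$. Let $Y_i(1)=-Y_i(0)$ equal $-1$ for $i\le N/L$ and $1$ otherwise, so that $\theta_1=2-4/L$. Let $M_n$ count the enrollments among the first $n$ arrivals, under any rule of the above kind with budget $b$. Then $\hat\theta_{1,G}$ converges to

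$$
-2+4E[1-M_{N/L}/M_N]\le-2+\frac4k\big(1+E\log M_{L^k}\big)\le-2+\frac{4(1+\log(kb))}{k}.
$$

The first inequality telescopes the bound $1-x\le-\log x$, and the second uses $EM_{L^k}\le kb$. For large $k$ and $L$, the effect is close to $2$ and the estimator's limit is close to $-2$. ∎

### 3.2 The Minimax Risk

For $q_1,\dots,q_n\in(0,1]$, define

$$
\Psi(q_1,\dots,q_n):=\min\Big\{\frac1{n^2}\sum_{i\le n}\frac1{r_i}\;:\;0<r_i\le q_i,\ \sum_{i\le n}r_i\le1\Big\}.\tag{4}
$$

Call $q:\mathcal H\to(0,1]$ *feasible* if $\sum_hp(h)q(h)\le b$, and let

$$
V(F,b):=\min_{q\text{ feasible}}E\big[\Psi(q(H_1),\dots,q(H_N))\big].\tag{5}
$$

This is a finite-dimensional convex program.

We now describe the procedure. Fix a feasible $q$ and write $q_i=q(H_i)$. When unit $n$ arrives, compute

$$
\lambda_n:=\max\Big\{\lambda\in(0,1]:\sum_{i\le n}\min(q_i,\lambda)\le1\Big\},\qquad r_{i,n}:=\min(q_i,\lambda_n)\quad(1\le i\le n).
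$$

Put $r_{0,n}:=1-\sum_{i=1}^nr_{i,n}$ and $r_{0,0}:=1$. Let $j$ be the most recently enrolled unit of the cluster, with $j=0$ if there is none. Using fresh randomization,

$$
\text{enroll unit $n$ with probability }1-r_{j,n}/r_{j,n-1}.\tag{6}
$$

After recruitment, let $J$ be the last unit enrolled. Set $\check Y:=Y_J/(Nr_{J,N})$, or $\check Y:=0$ if nobody was enrolled. With treatments assigned by independent fair coins, the estimator is

$$
\check\theta_G:=\frac2G\sum_{g\le G}(2A_g-1)\check Y_g.\tag{7}
$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2,*

$$
\lim_{G\to\infty}\mathcal R_G(F,b)=V(F,b).
$$

*If $q$ solves (5), then (6) meets the budget, and $\check\theta_G$ is unbiased with risk at most $V(F,b)$ for every $G$ and every $Q\in\mathbf Q(F)$. Furthermore, $V(F,b)\ge1$, with equality if and only if*

$$
b\ge b^*(F):=E\Big[\sum_{i\le N}\frac1{\underline n(H_i)}\Big],
$$

*where $\underline n(h)$ is the smallest size compatible with $h$. This threshold satisfies $b^*(F)\le1+E[\log(N/\underline n)]$.*

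If $Z$ reveals $N$, as it does when sizes are known in advance, then $b^*(F)=1$. If there is no side information and every size up to $\bar n$ is possible, then $b^*(F)=E[\sum_{i\le N}1/i]$. In that case no design matches a census more cheaply than reservoir sampling.

**Example 3.1.** In Example 2.1 of BCST, clinics have 10 or 40 patients with equal probability. Without side information, $\hat\theta_{1,G}$ needs $2.5$ patients per clinic, whereas $b^*=1.375$. The optimal rule enrolls one of the first ten patients at random. If more arrive, then with probability $3/4$ it enrolls one of the next thirty and uses her outcome instead. ∎

**Remark 3.2.** The least favorable distribution explains why discarding data costs nothing in the worst case. Outcomes follow a one-factor model in which, when $\sum_{i\le N}q_i>1$, unit $i$ has loading $r_{i,N}/\lambda_N$. Rule (6) replaces unit $i$ only if $r_{i,N}=\lambda_N$. The discarded units therefore carry no idiosyncratic variation.

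The joint distribution of enrollments also matters. For $q_i=1/i$ we have $\Psi=1$. Independent enrollment with the same probabilities and inverse-probability weights instead has worst-case second moment $3/2-1/(2n)$ in a cluster of size $n$. ∎

**Remark 3.3.** The inference methods of BCST carry over. Suppose treatment is independent of the enrollment randomization and satisfies their Assumption 2.1, with strata based on $Z$ and treated fraction $\pi$. Regard each cluster as a singleton with outcome $\check Y_g$, so that their Assumption 2.2 holds. Their Theorems 3.2–3.4 state that the difference in means is then asymptotically normal, that their variance estimator is consistent, and that the limiting variance is at most

$$
\frac{\operatorname{Var}[\check Y(1)]}{\pi}+\frac{\operatorname{Var}[\check Y(0)]}{1-\pi}.
$$

For the optimal $q$ this is at most $V(F,b)/(\pi(1-\pi))$. Knowledge of $F$ is used only to choose $q$; unbiasedness holds for any positive $q$. ∎

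### 3.3 Least Favorable Size Distributions

Let $\mathcal F_K$ contain all finitely supported $F$ with $\bar n\le K$. Define

$$
s(h):=E[N^{-2}\mid h\preceq X]^{1/2},\qquad\Gamma(F):=\Big(\sum_hp(h)s(h)\Big)^2.
$$

This is the constant of a Neyman (1934) allocation across histories. By Jensen's inequality $\Gamma(F)\ge1$, with equality when $Z$ reveals $N$.

**Theorem 3.3.** *For every $\beta>0$, with $\Lambda$ as in (1),*

$$
\lim_{K\to\infty}\ \sup_{F\in\mathcal F_K}V(F,\beta\log K)=\Lambda(\beta),
$$

*and $\Lambda(\beta)>1$ for $\beta<1$. Moreover, for all $F$ and $b$,*

$$
\Gamma(F)/b\le V(F,b)\le1+\Gamma(F)/b,\tag{8}
$$

*and $\sup_{F\in\mathcal F_K}\Gamma(F)=(\frac14+o(1))\log K$.*

For example, $\Lambda(1/2)\approx1.02$, $\Lambda(1/4)\approx1.28$ and $\Lambda(1/10)\approx2.61$. Halving the critical budget thus costs about two percent, although further cuts are expensive.

### 3.4 Weak Dependence and Outcome Feedback

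The penalty does not come from strong dependence or from the ban on using outcomes. For $\rho\in(0,1]$, let $\mathbf Q_\rho(F)$ contain those $Q\in\mathbf Q(F)$ with $E[Y_i(a)Y_j(a)\mid X]\le\rho$ for all $i\ne j$ and both $a$. For outcomes with conditional mean zero and variance one, $\rho$ bounds the intracluster correlation. Note that $\mathbf Q_1(F)=\mathbf Q(F)$. Define $\mathcal R^{\rm fb}_{G,\rho}(F,b)$ as in (2), using this class and allowing feedback.

**Theorem 3.4.** *For all finitely supported $F$, $b>0$ and $\rho\in(0,1]$,*

$$
\liminf_{G\to\infty}\mathcal R^{\rm fb}_{G,\rho}(F,b)\ge\rho+(1-\rho)\frac{\Gamma(F)}b.
$$

*If there is no side information and $b\le\underline n$, then a design without feedback has, for every $G$ and every $Q\in\mathbf Q_\rho(F)$, risk at most*

$$
\rho+(1-\rho)\frac{\Gamma(F)}b+\rho\,\frac{\Gamma(F)\,(1+2\log(\bar n/\underline n))}{4b^2}.
$$

The familiar variance $\rho+(1-\rho)/b$ for $b$ randomly sampled units therefore has its within-cluster term multiplied by $\Gamma(F)$. By (3), the corresponding multiplier for $\hat\theta_{1,G}$ is at least $E[N]E[1/N]$, under the conditions of Theorem 3.1 and with standardized equicorrelated outcomes.

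**Remark 3.4.** Since $\mathbf Q_\rho(F)\subseteq\mathbf Q(F)$ for all $\rho$, the asymptotic minimax risk over $\mathbf Q(F)$ with feedback is at least $\max\{1,\Gamma(F)/b\}$. By (8), feedback can at most halve $V(F,b)$. It also leaves unchanged the leading term $(\log K)/(4b)$ of the worst case at a fixed budget. We do not determine the exact risk with feedback at every budget. ∎

### 3.5 Ignorable Sizes and the Size-weighted Effect

Following BCST, call sizes *ignorable* if there are constants $\tau_i$ with $E[Y_i(1)-Y_i(0)\mid N]=\tau_i$ whenever $i\le N$. Effects may still vary arbitrarily with the order of arrival.

**Theorem 3.5.** *Under Assumption 2.1, the following hold with designs that satisfy Assumption 2.2 for $b=1$.*

*(a) Some estimator of $\theta_1$ has risk at most $4$ for every $G$ and every $Q\in\mathbf Q(F)$ with ignorable sizes. A census has asymptotic minimax risk at least $1$ over this class.*

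*(b) Let $\omega:=N/E[N]$. Some estimator of $\theta_2$ has risk at most $E[\omega^2]+1/4$ for every $G$ and every $Q\in\mathbf Q(F)$. A census has asymptotic minimax risk at least $E[\omega^2]\ge1$.*

BCST observe that their estimator of $\theta_2$ needs the cluster sizes while their estimator of $\theta_1$ does not. At the design stage the roles are reversed: it is $\theta_1$ for which advance knowledge of sizes can be worth an unbounded factor.

## 4 Numerical Illustration

The table evaluates the formulas above for three uniform size distributions without side information. The first two come from the example and the simulations in BCST. The budget columns compare the least budget at which $\hat\theta_{1,G}$ is consistent with the least budget at which any procedure matches a census. The last two columns compare the multipliers of Section 3.4.

| Support of $N$ | Budget $E[N]/\underline n$ | Budget $b^*(F)$ | $E[N]E[1/N]$ | $\Gamma(F)$ |
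|---|---|---|---|---|
| $\{10,40\}$ | 2.50 | 1.38 | 1.56 | 1.22 |
| $\{10,20,\dots,1000\}$ | 50.50 | 4.24 | 2.62 | 1.60 |
| $\{10,100,1000\}$ | 37.00 | 1.90 | 13.69 | 1.71 |

In these cases the unavoidable cost of not knowing sizes is moderate. The cost of averaging all enrolled units can be much larger.

## A Appendix

### A.1 Auxiliary Results

**Lemma A.1.** *With $\bar v:=n^{-1}\sum_iv_i$,*

$$
\Psi(q_1,\dots,q_n)=\frac1{n^2}\sum_{i=1}^n\frac1{r_{i,n}}=\max_{v\in[0,1]^n}\Big\{\bar v^2+\frac1{n^2}\sum_{i=1}^n\frac{1-v_i^2}{q_i}\Big\}.
$$

*Moreover, $\Psi\ge1$, with equality if and only if $q_i\ge1/n$ for all $i$.*

*Proof.* Take $r$ feasible in (4) and $v\in[0,1]^n$. By Cauchy–Schwarz, $\bar v^2\le n^{-2}\sum_iv_i^2/r_i$. Also $(1-v_i^2)/q_i\le(1-v_i^2)/r_i$. The expression in braces is therefore at most $n^{-2}\sum_i1/r_i$.

It remains to obtain equality at $r_i=r_{i,n}$. If $\sum_iq_i\le1$, then $r_{i,n}=q_i$ and $v=0$ works. Otherwise $\sum_{i=1}^nr_{i,n}=1$, and we take $v_i=r_{i,n}/\lambda_n$. Cauchy–Schwarz then holds with equality, and $v_i<1$ implies $r_{i,n}=q_i$.

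Finally, $\sum_ir_i\le1$ gives $\sum_i1/r_i\ge n^2$, with equality if and only if every $r_i=1/n$. ∎

The function $\Psi$ is nonincreasing and satisfies $\Psi(tq)\le\Psi(q)/t$ for $0<t\le1$, so it is continuous. It tends to infinity when any $q_i\to0$. Hence the minimum in (5) is attained.

**Lemma A.2.** *Let $\check Y(a)=\sum_iW_iY_i(a)$, where the weights are nonnegative, vanish off $\mathcal M$, and are generated from $X$ and i.i.d. cluster-specific randomization. Let treatments be independent fair coin flips. If $E[\check Y(1)-\check Y(0)]=\theta$, then (7) is unbiased for $\theta$. For $Q\in\mathbf Q_\rho(F)$, its risk is at most*

$$
\rho\,E\Big[\Big(\sum_iW_i\Big)^2\Big]+(1-\rho)\,E\Big[\sum_iW_i^2\Big].
$$

*Proof.* The variables $2(2A_g-1)\check Y_g$ are i.i.d. with mean $\theta$ and second moment $2E[\check Y(1)^2+\check Y(0)^2]$. Expand the squares and condition on $X$ and the weights. ∎

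For lower bounds, fix $\kappa\in(0,1)$ and $B<\infty$. Let $v_i\in[0,1]$ and $z,w_i\in[-B,B]$ be functions of $X$. Define $Q_t$ by $X\sim F$ and

$$
Y_i(a)=\kappa(2a-1)\Big(v_i\xi+\sqrt{1-v_i^2}\,\varepsilon_i\Big),
$$

where, given $X$, the variables $\xi\sim N(tz,1)$ and $\varepsilon_i\sim N(tw_i,1)$ are independent. For $i\ne j$,

$$
E_t[Y_i(a)^2\mid X]\le\kappa^2(1+2B^2t^2),\qquad E_t[Y_i(a)Y_j(a)\mid X]\le\kappa^2(v_iv_j+2B^2t^2).\tag{9}
$$

Thus $Q_t\in\mathbf Q(F)$ for $|t|\le G^{-1/4}$, once $G$ exceeds a number depending only on $\kappa$ and $B$. Also $\theta_1(Q_t)=2\kappa\mu t$, with

$$
\mu=E\Big[z\bar v+\frac1N\sum_{i\le N}w_i\sqrt{1-v_i^2}\Big].\tag{10}
$$

**Lemma A.3.** *Suppose a parameter satisfies $\theta(Q_t)=2\kappa\mu t$ for some $\mu>0$. For every design, with or without feedback, and every estimator,*

$$
\frac G4\sup_tE_t[(\hat\theta-\theta)^2]\ge\frac{\kappa^2\mu^2}{\sup_t\mathcal I(t)+10G^{-1/2}},\qquad\mathcal I(t):=\frac1G\sum_gE_t\Big[z(X_g)^2+\sum_{i\in\mathcal M_g}w_i(X_g)^2\Big],
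$$

*where both suprema are over $|t|\le G^{-1/4}$.*

*Proof.* Give the estimator $U$, every $X_g$ and $\xi_g$, and $\varepsilon_{i,g}$ for each enrolled unit. These determine the actual data.

Conditionally on $U$ and all $(X_g,\xi_g)$, the $\varepsilon_{i,g}$ are independent, and each enrollment decision depends only on those already revealed. The likelihood is therefore proportional to the product of the normal densities of the revealed variables. Its score is

$$
\sum_g\Big[z(X_g)\big(\xi_g-tz(X_g)\big)+\sum_{i\in\mathcal M_g}w_i(X_g)\big(\varepsilon_{i,g}-tw_i(X_g)\big)\Big].
$$

List the $\xi$ terms first and the others in order of arrival. They are then martingale differences, so the score has mean zero and variance $G\mathcal I(t)$.

We apply the van Trees inequality (Gill and Levit, 1995). It requires a likelihood that is absolutely continuous in $t$ with mean-zero score, and an absolutely continuous prior density that vanishes at the endpoints of its interval. It states that the Bayes mean squared error for $t$ is at least the reciprocal of the average Fisher information plus the information of the prior. The prior $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$ has information less than $10/\delta^2$. Take $\delta=G^{-1/4}$. ∎

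We also use systematic sampling (Madow, 1949). Draw $\zeta$ uniformly from $[0,1)$, and enroll unit $i$ when $\lfloor\zeta+q_1+\dots+q_i\rfloor>\lfloor\zeta+q_1+\dots+q_{i-1}\rfloor$. If all $q_i\le1$, unit $i$ is enrolled with probability $q_i$. The number enrolled in any fixed block of consecutive units takes at most two adjacent integer values, so its variance is at most $1/4$.

### A.2 Proofs of Theorems

**Proof of Theorem 3.1.** Let $M_n$ count the enrollments among the first $n$ arrivals. The process $(M_n)_{n\le\bar n}$ is generated by the rule's randomization, so it is independent of $N$. Also $M_{\underline n}\ge1$.

Fix possible sizes $n<n'$, and take $Y_i(1)=I\{i\le n,\,N=n'\}$ and $Y_i(0)=0$. Consistency and the law of large numbers give

$$
E[M_n/M_{n'}]=n/n'.
$$

Put $\ell_n:=E\log M_n$. By Jensen's inequality, $\ell_{n'}-\ell_n\ge\log(n'/n)$. Hence $EM_n\ge e^{\ell_n}\ge n/\underline n$ for every possible size $n$, which proves the first bound.

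For the second bound, let $N'$ be an independent copy of $N$. Then

$$
E[M_N]\,E[1/M_N]\ge E[e^{\ell_N}]\,E[e^{-\ell_N}]=E\cosh(\ell_N-\ell_{N'})\ge E\cosh\log\frac N{N'}=E[N]\,E[1/N].
$$

If all sizes are multiples of $\underline n$, enroll one uniformly chosen unit from each successive block of $\underline n$ arrivals. The enrolled average is unbiased for the cluster average, and $|\mathcal M|=N/\underline n$. ∎

**Proof of Theorem 3.2.** *Upper bound.* Both $\lambda_n$ and $r_{0,n}=(1-\sum_{i\le n}q_i)_+$ are nonincreasing in $n$. Thus $r_{j,n}\le r_{j,n-1}$, and (6) is a probability whenever $r_{j,n-1}>0$.

Let $J_n$ be the last unit enrolled among the first $n$. We claim that $P\{J_n=j\mid X\}=r_{j,n}$ for $0\le j\le n\le N$. This holds at $n=0$. If it holds at $n-1$, then states with $r_{j,n-1}=0$ do not occur, and (6) gives the claim for every $j<n$. The case $j=n$ follows because both sides sum to one.

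Unit $n$ is therefore enrolled with probability $r_{n,n}\le q(H_n)$, so the budget is met. The weights $W_i=I\{J=i\}/(Nr_{i,N})$ satisfy $E[W_i\mid X]=1/N$. By Lemma A.1,

$$
E\Big[\Big(\sum_iW_i\Big)^2\,\Big|\,X\Big]=\frac1{N^2}\sum_{i=1}^N\frac1{r_{i,N}}=\Psi(q(H_1),\dots,q(H_N)).
$$

Lemma A.2 with $\rho=1$ gives the upper bound.

*Lower bound.* Fix $\eta\in(0,1)$ and a feasible $q^0$. Consider any $G$ and any design. On $\{h\preceq X_g\}$, everything learned about $X_g$ up to step $(h,g)$ is determined by $h$. Since $X_g$ is independent of $U$ and of the other clusters, there is a function $q_g$ with

$$
P\{i\in\mathcal M_g\mid X_g\}=q_g(H_{i,g}).
$$

This function does not depend on the outcome distribution.

Let $\bar q:=G^{-1}\sum_gq_g$ and $q:=(1-\eta)\bar q+\eta q^0$. Then $q$ is feasible, $\bar q\le q/(1-\eta)$, and $q\ge\eta\min_hq^0(h)$. For each $X$, let $v$ be a maximizer in Lemma A.1 for $(q(H_i))_{i\le N}$, and set

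$$
z=\bar v,\qquad w_i=\frac{\sqrt{1-v_i^2}}{Nq(H_i)}.
$$

These are bounded by a constant $B$ that depends on neither $G$ nor the design. By (10) and Lemma A.1, $\mu=E[\Psi(q(H_1),\dots,q(H_N))]\ge V(F,b)$. Furthermore,

$$
\mathcal I(t)=E\Big[\bar v^2+\sum_{i\le N}\frac{\bar q(H_i)(1-v_i^2)}{N^2q(H_i)^2}\Big]\le\frac{\mu}{1-\eta}.
$$

The resulting bound in Lemma A.3 is increasing in $\mu$. Hence, for all large $G$,

$$
\mathcal R_G(F,b)\ge\frac{\kappa^2V(F,b)^2}{V(F,b)/(1-\eta)+10G^{-1/2}}.
$$

Let $G\to\infty$, and then $\eta\to0$ and $\kappa\to1$.

*Threshold.* By Lemma A.1, $E\Psi=1$ if and only if $q(h)\ge1/\underline n(h)$ for every $h$. Such a feasible $q$ exists if and only if $b\ge b^*(F)$. Finally, $\underline n(H_i)\ge\max(i,\underline n)$, and $\sum_{i\le N}1/\max(i,\underline n)\le1+\log(N/\underline n)$. ∎

**Proof of Theorem 3.3.** For $c\in(0,1]$ and $x\in[0,1]$, define

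$$
x_c:=e^{1-1/c},\quad\psi(c):=\frac{1+x_c^2}{2c},\quad\varphi_c(x):=\frac{(x^2-x_c^2)_+}{c^2},\quad d(c):=\int_0^1\varphi_c(x)\frac{dx}x.
$$

Direct calculation gives

$$
d(c)=-\psi'(c),\qquad c\,d(c)=\psi(c)-x_c^2/c^2,\qquad\Lambda(\beta)=\beta+\int_\beta^1\psi(\beta/u)\,du\quad(\beta\le1).\tag{11}
$$

Since $d(c)>0$ for $c<1$, the function $\psi$ decreases strictly to $\psi(1)=1$. Hence $\Lambda$ is continuous and exceeds one on $(0,1)$.

*Step 1: upper bound.* Fix $\beta<1$, an integer $i_0\ge1$ and $F\in\mathcal F_K$. Let

$$
T(y):=P\{N>y\},\qquad c(y):=\frac{\beta}{\max\{\beta,T(y)\}}.
$$

The function $c(\cdot)$ is nondecreasing with values in $[\beta,1]$. Ignoring any side information, set $q_i=1$ for $i\le i_0$ and $q_i=c(i/x_\beta)/i$ otherwise. Since $P\{N\ge i\}=T(i/x_\beta)+P\{x_\beta N\le i\le N\}$, the cost is

$$
\sum_iP\{N\ge i\}q_i\le i_0+\beta\sum_{i\le K}\frac1i+E\sum_{x_\beta N\le i\le N}\frac1i\le\beta\log K+i_0+\beta+\frac1\beta.
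$$

For $n\le i_0$ we have $\Psi(q_1,\dots,q_n)=1$. For $n>i_0$, write $c=c(n)$ and put $r_i=c/\max(i,x_cn)$. Comparison with an integral gives $\sum_{i\le n}r_i\le c(1-\log x_c)=1$. Also $r_i\le q_i$, as the following cases show.

- If $i\le i_0$, then $q_i=1$.
- If $i\ge x_\beta n$, then $q_i\ge c/i$.
- If $i<x_\beta n$, then $q_i\ge\beta/(x_\beta n)\ge c/(x_cn)$, because $c/x_c$ is decreasing on $(0,1]$.

Thus $r$ is feasible in (4), and

$$
\Psi(q_1,\dots,q_n)\le\frac1{cn}\sum_{i\le n}\max(i/n,x_c)\le\psi(c(n))+\frac1{\beta i_0}.
$$

The variable $T(N)$ is stochastically no larger than a uniform variable, so $E\psi(c(N))\le\Lambda(\beta)$ by (11). Consequently, for every $\beta'>\beta$,

$$
\limsup_{K\to\infty}\sup_{F\in\mathcal F_K}V(F,\beta'\log K)\le\Lambda(\beta)+\frac1{\beta i_0}.
$$

Let $i_0\to\infty$ and then $\beta\uparrow\min(\beta',1)$.

*Step 2: a lower bound that is linear in $q$.* Fix $c\in(0,1)$. Apply Lemma A.1 with $v_i=\min(1,x_cn/i)$, and use $1/q_i\ge2i/c-q_ii^2/c^2$. This gives

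$$
\Psi(q_1,\dots,q_n)\ge\bar v^2+\frac2{cn}\sum_{i\le n}(1-v_i^2)\frac in-\sum_{i\le n}q_i\varphi_c(i/n).
$$

The first two terms do not involve $q$. As $n\to\infty$ they converge to $x_c^2/c^2$ and $2c\,d(c)$, respectively. By (11), uniformly in $q$,

$$
\Psi(q_1,\dots,q_n)\ge\psi(c)+c\,d(c)-\sum_{i\le n}q_i\varphi_c(i/n)-o(1).\tag{12}
$$

*Step 3: a least favorable sequence.* Since $V\ge1$, only $\beta<1$ needs a lower bound. Fix an integer $m\ge1$. For $1\le j\le m$, set

$$
\Delta:=\frac{1-\beta}m,\quad u_j:=1-(j-1)\Delta,\quad c_j:=\frac\beta{u_j},\quad\gamma:=\sum_{k\le m}\frac{\Delta\,d(c_k)}{u_k},\quad l_j:=\frac{\Delta\,d(c_j)}{\gamma u_j}.
$$

The $l_j$ are positive and sum to one. Put $L_0:=1$ and $L_j:=K^{l_1+\dots+l_j}$. Let $\mathcal B_j$ be the set of integers in $(L_{j-1}\log K,\,L_j]$, so that $\sum_{n\in\mathcal B_j}1/n=(1+o(1))\,l_j\log K$.

Let $F$ have no side information. It places mass $\Delta$ on each $\mathcal B_j$, in proportion to $1/n$, and a further mass $\beta$ at $K$. Use (12) with $c=c_j$ on $\mathcal B_j$, and use $\Psi\ge1$ for the further mass. Since $\sum_j\Delta c_jd(c_j)=\beta\gamma$, every $q$ satisfies

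$$
E\Psi\ge\beta+\sum_j\Delta\psi(c_j)+\beta\gamma-\sum_iq_ie_i-o(1),\tag{13}
$$

where

$$
e_i:=\sum_j\frac{\Delta}{\sum_{n\in\mathcal B_j}1/n}\ \sum_{n\in\mathcal B_j,\ n\ge i}\frac{\varphi_{c_j}(i/n)}n.
$$

The $j$th term of $e_i$ vanishes unless $x_\beta L_{j-1}\log K<i\le L_j$. For large $K$ these ranges are disjoint, and their lower endpoints tend to infinity. By Riemann approximation, $\sum_{n\ge i}\varphi_c(i/n)/n\to d(c)$ as $i\to\infty$. Hence, uniformly over the $j$th range,

$$
e_i\le(1+o(1))\frac{\Delta\,d(c_j)}{l_j\log K}=(1+o(1))\frac{\gamma u_j}{\log K}.
$$

On that range $p_i\ge u_j-\Delta\ge\beta$, so $u_j\le(1+\Delta/\beta)p_i$. The budget $\sum_ip_iq_i\le\beta\log K$ therefore gives $\sum_iq_ie_i\le\gamma(\beta+\Delta)+o(1)$. Substituting in (13),

$$
\liminf_{K\to\infty}\sup_{F\in\mathcal F_K}V(F,\beta\log K)\ge\beta+\sum_j\Delta\psi(\beta/u_j)-\gamma\Delta.
$$

As $m\to\infty$, $\gamma$ stays bounded and the right side converges to $\Lambda(\beta)$.

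*Step 4: the claims about $\Gamma$.* For any positive $q$,

$$
E\Big[\frac1{N^2}\sum_{i\le N}\frac1{q(H_i)}\Big]=\sum_h\frac{p(h)s(h)^2}{q(h)}.\tag{14}
$$

For feasible $q$, this is at most $E\Psi$ by (4), and at least $\Gamma/b$ by Cauchy–Schwarz. This proves the first inequality in (8).

Now define $q^\circ(h):=b\,s(h)/\sqrt\Gamma$. It has cost $b$ and makes (14) equal to $\Gamma/b$. Take $q=\min(1,q^\circ)$ and $r_i=\min\{q^\circ(H_i),1/N\}$. Then $1/r_i\le N+1/q^\circ(H_i)$, which proves the second inequality.

Finally, apply (8) with $b=\beta\log K$. Every limit point of $\sup_{F\in\mathcal F_K}\Gamma(F)/\log K$ lies between $\beta(\Lambda(\beta)-1)$ and $\beta\Lambda(\beta)$. Both tend to $1/4$ as $\beta\to0$. ∎

**Proof of Theorem 3.4.** *Lower bound.* With $q^\circ$ as above, take

$$
v_i=z=\sqrt\rho,\qquad w_i=\frac{\sqrt{1-\rho}}{Nq^\circ(H_i)}.
$$

By (9), $Q_t\in\mathbf Q_\rho(F)$ for small $|t|$. By (10) and (14), $\mu=\rho+(1-\rho)\Gamma/b$.

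Let $I_g(h)$ indicate that $h\preceq X_g$ and that the corresponding unit, say unit $i$, is enrolled. On $\{h\preceq X_g\}$, this indicator is a function of $U$, the data of the other clusters, and the potential outcomes of units $1,\dots,i-1$ of cluster $g$.

Suppose $t$ is replaced by zero in cluster $g$ alone. The joint law of these inputs is then the same for every value of $X_g$ with $h\preceq X_g$. So $I_g(h)(N_g^{-2}-s(h)^2)$ has mean zero under the modified distribution. By Pinsker's inequality, the modification changes the full distribution by at most $B|t|\sqrt{\bar n+1}/2$ in total variation. Therefore

$$
E_t[I_g(h)N_g^{-2}]\le s(h)^2E_t[I_g(h)]+B|t|\sqrt{\bar n+1}.
$$

Since $s(h)^2/q^\circ(h)^2=\Gamma/b^2$, the budget gives

$$
\mathcal I(t)\le\rho+(1-\rho)\frac\Gamma{b^2}\cdot\frac1G\sum_gE_t|\mathcal M_g|+O(|t|)\le\mu+O(|t|),
$$

uniformly in $G$ and in the design. Apply Lemma A.3, let $G\to\infty$, and then let $\kappa\to1$.

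*Upper bound.* Without side information, $s_i^2=E[N^{-2}\mid N\ge i]$ is nonincreasing and at most $\underline n^{-2}$. Hence $q_i^\circ$ is nonincreasing and at most one. Use systematic sampling with these probabilities and weights $W_i=I\{i\in\mathcal M\}/(Nq_i^\circ)$. Then $E[W_i\mid N]=1/N$, and $E\sum_iW_i^2=\Gamma/b$.

With the convention $1/q_0^\circ:=0$, on $\{N=n\}$ we have

$$
\sum_iW_i=\frac1n\sum_{j\le n}\Big(\frac1{q_j^\circ}-\frac1{q_{j-1}^\circ}\Big)\,\big|\mathcal M\cap\{j,\dots,n\}\big|.
$$

The coefficients are nonnegative, and each count has standard deviation at most $1/2$. By Minkowski's inequality,

$$
E\Big[\Big(\sum_iW_i\Big)^2\Big]\le1+\frac\Gamma{4b^2}E\Big[\frac1{N^2s_N^2}\Big].
$$

Next, $P\{N=n\}/n^2=p_ns_n^2-p_{n+1}s_{n+1}^2$, where the last term is zero for $n=\bar n$. Thus

$$
E\Big[\frac1{N^2s_N^2}\Big]=1+\sum_{n<\bar n}p_{n+1}\Big(1-\frac{s_{n+1}^2}{s_n^2}\Big)\le1+2\log\frac{s_1}{s_{\bar n}}\le1+2\log\frac{\bar n}{\underline n}.
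$$

Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.5.** Both designs ignore side information. Write $p_i=P\{N\ge i\}$.

(a) Let $a_i:=E[I\{N\ge i\}/N]$. Ignorability gives $\theta_1=\sum_ia_i\tau_i$. Before recruitment, draw an index $J\in\{1,\dots,\bar n\}$ with probabilities $\nu_i$ proportional to $a_i/\sqrt{p_i}$. Enroll unit $J$ if it arrives, and give it weight $a_J/(\nu_Jp_J)$.

Then $E[\check Y(1)-\check Y(0)]=\theta_1$, and Lemma A.2 bounds the risk by

$$
\sum_i\frac{a_i^2}{\nu_ip_i}=\Big(E\Big[\frac1N\sum_{i\le N}p_i^{-1/2}\Big]\Big)^2\le\big(E[p_N^{-1/2}]\big)^2\le\Big(\int_0^1u^{-1/2}du\Big)^2=4.
$$

The last inequality holds because $p_N$ is stochastically no smaller than a uniform variable. For the census bound, apply Lemma A.3 with $v_i=z=1$ and $w_i=0$. Sizes are ignorable in this submodel, and $\mu=\mathcal I(t)=1$.

(b) Use systematic sampling with $q_i=1/E[N]$ and weights $W_i=I\{i\in\mathcal M\}$. Expected enrollment is one, and (7) is unbiased for $\theta_2$. By Lemma A.2, the risk is at most $E[|\mathcal M|^2]\le E[\omega^2]+1/4$.

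For the census bound, take $v_i=1$, $z=\omega$ and $w_i=0$. Then $\theta_2(Q_t)=2\kappa E[\omega^2]t$ and $\mathcal I(t)=E[\omega^2]$. Apply Lemma A.3 and let $\kappa\to1$. ∎
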